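\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title[Sussmann and Hausdorff meet Sobolev]{Sussmann and Hausdorff meet Sobolev:\\ the dimension of attainable sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider finitely many $W^{1,p}_{loc}$ vector fields on $\R^d$, $d\geq3$, $1<p<\infty$, with bounded divergence and at most linear growth. We show that, once switching is forbidden on a large enough null set, the possible Hausdorff dimensions of the set attainable from almost every point are exactly $0$, $1$ and all the real numbers in $[2,d]$. For $p<2$ every value in $[2,d]$ occurs even for an involutive pair with $L^p_{loc}$ structure functions. If instead the derivatives of the fields are locally exponentially integrable with every constant, then almost every attainable set is rectifiable, of integer dimension.
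\end{abstract}

\keywords{Orbit theorem, Chow--Rashevskii theorem, attainable sets, Hausdorff dimension, Sobolev vector fields, regular Lagrangian flows}

\maketitle

\section{Introduction}

The orbit theorem of Sussmann~\cite{Sus} and Stefan~\cite{Ste} describes what is left of the Chow--Rashevskii theorem when the H\"ormander condition is dropped. For smooth vector fields $X_1,\ldots,X_k$, the points attainable from $x$ by following finitely many of their trajectories form an immersed submanifold. Its dimension is the largest rank of the endpoint maps
\[
(t_1,\ldots,t_m)\mapsto e^{t_mX_{j_m}}\circ\dots\circ e^{t_1X_{j_1}}(x).
\]

Sobolev vector fields with bounded divergence still have flows, defined for almost every initial point~\cite{DL}. Kryzhevich, Stepanov and Trevisan~\cite{KST} proved a Chow--Rashevskii theorem for them: under a quantitative H\"ormander condition, the images of any set of positive measure under compositions of the flows fill almost all the space. Under an additional compactness assumption they deduce that either one attainable set has full measure or all of them are negligible \cite[Corollary~3.9]{KST}. This suggests measuring these sets more finely, with no assumption on the brackets. \emph{Which Hausdorff dimensions can the attainable sets of Sobolev vector fields have?}

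The question needs some care, since an attainable set may be negligible and the flows are only defined up to negligible sets. We therefore allow the arcs of a broken trajectory to start only in a set $G$ of full measure, and we look for properties that survive the removal of any further null set from $G$. An exceptional family of bad trajectories then does not count as an example.

The earlier results for rough fields that we know of impose some condition on the brackets, and mostly recover the classical picture. Bracket generating families are treated in~\cite{FGR,KST}. Involutive Lipschitz families with locally bounded structure functions have integral manifolds as orbits~\cite{MM}, and involutive log-Lipschitz subbundles are integrable~\cite{Yao}. Bounded $W^{1,p}_{loc}$ fields with bounded divergence and zero bracket have commuting flows if $p\geq2$, although not always if $p<2$~\cite{BT}. Non-integer dimensions of another kind, those of the metrics of nonsmooth sub-Riemannian manifolds, appear in~\cite{EL}.

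In this paper we answer the question for $W^{1,p}_{loc}$ fields on $\R^d$, $d\geq3$, with bounded divergence and at most linear growth. For every $p\in(1,\infty)$ the set of possible dimensions is
\[
\{0,1\}\cup[2,d].
\]
Each value in $[2,d]$ is realized by two divergence free fields whose endpoint maps have rank at most two almost everywhere. For the value $d$, these fields steer almost every point exactly to almost every point. When $p<2$, the same dimensions and the same controllability also occur for a pair with $[X,Y]=a_1X+a_2Y$ and $a_1,a_2\in L^p_{loc}$. Finally, we locate the change of behavior in the scale of conditions $\exp(|DX_j|^\gamma)\in L^1_{loc}$. All the above dimensions occur for $\gamma<1$. For $\gamma>1$, and in particular for Lipschitz fields, almost every attainable set is rectifiable and its dimension is given by Sussmann's rank formula.

There are two main difficulties. The first is to produce a displacement that no derivative detects. We do so by realizing a slip along a line, which is a discontinuous map, exactly as the time-one map of an almost Lipschitz incompressible flow. The starting point is the discovery of Alberti, Crippa and Mazzucato~\cite{ACM} that a Sobolev flow can pinch a segment to a point. We combine an explicit pinching with the fragmentation of Hamiltonian maps~\cite{Ban}, and choose the sizes of infinitely many slips in the spirit of the Erd\H{o}s--Volkmann groups~\cite{EV}. The second difficulty, in the positive direction, is the lack of a constant rank theorem. We replace it by the minimal membranes of dimension theory, a tool familiar from the work of Bing and Borsuk on homogeneous spaces~\cite{BB}. The absence of dimensions between $1$ and $2$ rests on the maximal function method of Crippa and De Lellis~\cite{CDL}.

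\section{Notation and preliminaries}

\subsection{Sets and maps}
We write $\cL^d$ for the Lebesgue measure, $\cH^s$ for the Hausdorff measure and $\dim_H$ for the Hausdorff dimension. A set is \emph{conull} if its complement is Lebesgue negligible. A map is \emph{countably Lipschitz} if its domain is a countable union of Borel sets on each of which it is Lipschitz. Such maps do not increase $\dim_H$. A set is \emph{countably $\cH^r$-rectifiable} if countably many Lipschitz images of $\R^r$ cover it up to an $\cH^r$-null set. We recall that the gradient of a real Lipschitz function vanishes a.e.\ on the preimage of a null set. The letter $C$ denotes constants that may change from line to line.

\subsection{Vector fields and flows}
Throughout the paper, $X_1,\ldots,X_k$ satisfy
\begin{equation}\label{eq_stand}
X_j\in W^{1,p}_{loc}(\R^d;\R^d),\qquad \mathrm{div}\,X_j\in L^\infty(\R^d),\qquad |X_j(x)|\leq C(1+|x|)
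\end{equation}
for some $p>1$. The Lie bracket is $[X,Y]:=DY\,X-DX\,Y$.

By~\cite{DL} (see also~\cite{CDL}), each $X_j$ has a \emph{regular Lagrangian flow}. This is a Borel map $(t,x)\mapsto e^{tX_j}(x)$ which for a.e.\ $x$ is an integral curve of $X_j$ issuing from $x$, and which satisfies
\begin{equation}\label{eq_compr}
(e^{tX_j})_\#\cL^d\leq e^{C|t|}\cL^d .
\end{equation}
Two maps with these properties agree, for all $t$, on a conull set of initial points. The group law holds a.e.\ for each pair of times.

A \emph{word} is a finite, possibly empty, sequence $w=(j_1,\ldots,j_m)$ of indices. Its \emph{endpoint map} is
\[
F_w(t,x):=e^{t_mX_{j_m}}\circ\dots\circ e^{t_1X_{j_1}}(x),\qquad t\in\R^m .
\]

\section{Setting and main results}

Let $G\subset\R^d$ be a conull Borel set. The set \emph{attainable from $x$ with switchings in $G$} is
\[
\cR_G(x):=\big\{x_m\colon m\geq0,\ x_0=x,\ x_{l-1}\in G,\ x_l=e^{t_lX_{j_l}}(x_{l-1})\text{ for }1\leq l\leq m\big\},
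\]
where the indices $j_l$ and the real times $t_l$ are arbitrary. This is the attainable set of~\cite{KST} if the flows are regarded as undefined outside $G$. It is analytic, hence measurable, and $\cR_G(x')\subset\cR_G(x)$ whenever $x'\in\cR_G(x)$.

Let $G^*\subset G$ be the set of points $x$ such that $F_w(t,x)\in G$ for every word $w$ and a.e.\ $t$.

\begin{lemma}\label{lm_generic}
The set $G^*$ is conull. If $x\in G^*$, then $F_w(t,x)\in G^*\cap\cR_G(x)$ for every $w$ and a.e.\ $t$.
\end{lemma}

\begin{proof}
By~\eqref{eq_compr}, for fixed $w$ and $t$ one has $F_w(t,x)\in G$ for a.e.\ $x$. There are countably many words, so Fubini's theorem gives the first claim. The second follows from Fubini's theorem applied to the initial segments and to the extensions of $w$.
\end{proof}

\begin{definition}
A statement about $\cR_G(x)$ holds \emph{essentially} if there is a conull Borel set $G_0$ such that, for every conull Borel set $G\subset G_0$, the statement holds for a.e.\ $x$.
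\end{definition}

This notion does not depend on the representatives of the fields or of their flows. Our principal result is the following.

\begin{theorem}\label{th_ex}
Let $d\geq3$ and $\alpha\in[2,d]$. There are two bounded divergence free Sobolev vector fields $X,Y$ on $\R^d$ for which, essentially,
\[
\dim_H\cR_G(x)=\alpha,
\]
and $\cR_G(x)$ is conull if $\alpha=d$. They can be chosen to satisfy either one of the following conditions.
\begin{itemize}
\item[(A)] The field $Y$ is smooth, $X$ is continuous, and $\exp(|DX|^\gamma)\in L^1_{loc}$ for all $\gamma\in(0,1)$. In particular $X\in W^{1,p}_{loc}$ for all $p<\infty$. The field $Y$ and all iterated brackets of $X$ and $Y$ are smooth multiples of one constant field. For a.e.\ $x$, every endpoint map $F_w(\cdot,x)$ has an approximate differential of rank at most two almost everywhere.
\item[(B)] For a prescribed $p\in(1,2)$, the fields belong to $W^{1,p}_{loc}$, are linearly independent a.e., and satisfy $[X,Y]=a_1X+a_2Y$ with $a_1,a_2\in L^p_{loc}$.
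\end{itemize}
\end{theorem}

Below dimension two nothing of this kind happens.

\begin{theorem}\label{th_gap}
Under~\eqref{eq_stand} with $p>1$, the following trichotomy holds essentially: $\cR_G(x)=\{x\}$, or $\cR_G(x)$ is a countable union of nonconstant $C^1$ curves, or $\cH^2(\cR_G(x))>0$.
\end{theorem}

A single constant field gives dimension $0$ or $1$, so the two theorems answer our question.

\begin{corollary}
Let $d\geq3$ and $1<p<\infty$. There is a family satisfying~\eqref{eq_stand} with $\dim_H\cR_G(x)=\alpha$ essentially if and only if $\alpha\in\{0,1\}\cup[2,d]$.
\end{corollary}

The last result shows that the range of $\gamma$ in (A) cannot be extended beyond $1$.

\begin{theorem}\label{th_orbit}
Assume~\eqref{eq_stand} and
\begin{equation}\label{eq_exp}
\exp(\lambda|DX_j|)\in L^1_{loc}(\R^d)\qquad\text{for all }\lambda>0\text{ and all }j.
\end{equation}
Then the flows have continuous representatives, for which the following holds. For a.e.\ $x$ all the maps $F_w(\cdot,x)$ are differentiable a.e. Let $r(x)$ be the largest rank that one of their differentials takes on a set of positive measure. Then
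\begin{itemize}
\item[(i)] the whole orbit $\cR_{\R^d}(x)$ is countably $\cH^{r(x)}$-rectifiable for a.e.\ $x$;
\item[(ii)] for every conull Borel set $G$ one has $\cH^{r(x)}(\cR_G(x))>0$ for a.e.\ $x$.
\end{itemize}
In particular, $\dim_H\cR_G(x)=r(x)$ essentially.
\end{theorem}

\begin{remark}
Three cases are not settled here: Theorem~\ref{th_orbit} when~\eqref{eq_exp} holds only for some $\lambda>0$, Theorem~\ref{th_gap} for $p=1$, and the existence of examples as in (B) for $p\geq2$.
\end{remark}

\section{Proof of Theorem~\ref{th_ex}}

In this section $n:=d-2$ and $\alpha=2+n\kappa$ with $\kappa\in[0,1]$. Points of $\R^d$ are written $P=(x,y,z)\in\R\times\R\times\R^n$.

\subsection{Basic idea of the proof}
Roughly, $X$ moves $y$ and $Y$ moves $x$. We arrange that crossing a certain wall $\{y\approx 0\}$ at the abscissa $x$ adds $h(x)$ to $z$, where $h$ is a pure jump function. By crossing back and forth one moves $z$ within a coset of the group $\Gamma$ generated by the values of $h$, so the attainable sets look like $\R^2\times\Gamma$. Since $h'=0$ a.e., the differentials of the endpoint maps do not see this motion. But the jumps of $h$ accumulate on a Cantor set of positive measure, and so $\Gamma$ remains large whatever null set is removed.

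\subsection{A jump function}

\begin{lemma}\label{lm_h}
For every $\theta\in(0,1]$ there are a compact set $E\subset[0,\infty)$ and a function
\begin{equation}\label{eq_h}
h=\sum_i\ell_iv_i\mathbf 1_{(c_i,\infty)}\colon\R\to\R^n
\end{equation}
with the following properties.
\begin{itemize}
\item[(i)] The $c_i$ are the midpoints of distinct bounded components $I_i$ of $\R\setminus E$, the $v_i$ are unit vectors, $0<\ell_i\leq|I_i|/2\leq1$ and $\sum_i\ell_i^\theta<\infty$.
\item[(ii)] The function $h$ is countably Lipschitz, and each of its components takes values in a null set.
\item[(iii)] The additive group $\Gamma$ generated by $h(\R)$ satisfies $\dim_H(\R^2\times\Gamma)\leq\alpha$.
\item[(iv)] There are sets $E_1,\ldots,E_N\subset E$ of measure one such that, if the $x_l$ are independent and uniformly distributed on $E_l$, the law $\nu$ of $\sum_lh(x_l)$ satisfies $\nu(B_\rho(z))\leq C_\varepsilon\rho^{n\kappa-\varepsilon}$ for all $z$, $\rho\leq1$ and $\varepsilon>0$. If $\kappa=1$, then $\nu$ is uniform on $[0,1/8]^n$.
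\end{itemize}
\end{lemma}

\begin{proof}
Let
\[
E_0:=\Big\{\sum_{m\geq1}\epsilon_m(2^{-m}+4^{-m})\colon\epsilon_m\in\{0,1\}\Big\}\subset[0,4/3].
\]
Two points whose digits first differ at the place $m$ are at distance at least $\frac23 4^{-m}$. Hence $\cL^1(E_0)=\lim_m2^m(2^{-m}+4^{-m}/3)=1$. The $2^m$ pieces of generation $m$ are translates of each other, so under $\cL^1$ the digits $\epsilon_m$ are independent fair bits. Write
\[
S:=\{a^2+i\colon a,i\in\Z,\ a\geq2,\ 0\leq i\leq2\kappa a\}=\{s_1<s_2<\dots\}.
\]
Then $s_l\geq l+3$ and $\#(S\cap[1,m])=\kappa m+O(\sqrt m)$. Fix an integer $L\geq2$ with $L\theta>1$, and define on $E_0$
\[
h_u(x):=\sum_{m\geq1}\epsilon_m(x)\,2^{-s_{L(m-1)+u}},\qquad u=1,\ldots,L.
\]
If the digits of $x$ and $x'$ first differ at the place $m$, then
\begin{equation}\label{eq_hlip}
|h_u(x)-h_u(x')|\leq\tfrac1{12}2^{-L(m-1)}\leq\tfrac134^{-m}\leq\tfrac12|x-x'|.
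\end{equation}
In particular $0\leq h_u\leq1/12$. Also $h_u(E_0)$ is null, being covered for every $m$ by $2^m$ intervals of length $4^{-m}$.

Let $N:=Ln$, $E_l:=E_0+2(l-1)$ and $E:=E_1\cup\dots\cup E_N$. Label the indices $l$ by the pairs $(u,j)$ with $1\le u\leq L$ and $1\le j\leq n$. On $E_l$ let $h(x)$ be $h_u(x-2(l-1))$ times the $j$-th basis vector. Then $h$ is $\frac12$-Lipschitz on $E$ and $h(0)=0$.

Extend $h$ temporarily by affine interpolation across the gaps of $E$. The extension is Lipschitz, and its derivative vanishes a.e.\ on $E$, because each component maps $E$ to a null set. Thus, for $x\in E$, the value $h(x)$ is the sum of the increments of $h$ over the gaps to the left of $x$. Call the nonzero increments $\ell_iv_i$. Then~\eqref{eq_h} holds on $E$, and we take it as the definition of $h$ on $\R$. We have $h(\R)=h(E)$, which gives (ii). Each $E_l$ has $2^{m-1}$ gaps of generation $m$, so~\eqref{eq_hlip} and $L\theta>1$ give (i).

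For (iii), note that $\Gamma\subset\bigcup_{M\geq1}(K_M)^n$, where
\[
K_M:=\Big\{\sum_{s\in S}k_s2^{-s}\colon k_s\in\Z,\ |k_s|\leq M\Big\}.
\]
The block of $S$ starting at $a^2$ contributes an integer multiple of $2^{-a^2-\lfloor2\kappa a\rfloor}$ of modulus at most $2M2^{-a^2}$. This leaves at most $5M4^{\kappa a}$ possibilities. Fixing the blocks with $a<A$, we cover $K_M$ by at most $(5M)^A2^{\kappa A^2}$ intervals of length $4M2^{-A^2}$. Letting $A\to\infty$ gives $\dim_H(\R^2\times(K_M)^n)\leq2+n\kappa$.

Finally, $\nu=\mu^{\otimes n}$, where $\mu$ is the law of $\sum_{s\in S}\epsilon_s2^{-s}$ with independent fair bits $\epsilon_s$. A dyadic interval of length $2^{-m}$ has $\mu$-measure at most $2^{-\#(S\cap[1,m])}$. If $\kappa=1$, then $S=\{4,5,6,\ldots\}$. This proves (iv).
\end{proof}

\subsection{The lower bound}
Put $E':=E\cup(-\infty,0)$ and $\mathbb H:=\{y<-3\}$. Note that $h=0$ on $(-\infty,0)$.

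\begin{lemma}\label{lm_lower}
Let $X,Y$ satisfy~\eqref{eq_stand}, and let $G_0$ be a conull Borel set from whose points both flows are integral curves. Assume that
\begin{itemize}
\item[(a)] $X=\partial_y$ and $Y=\partial_x$ in $\mathbb H$, and the trajectory of $X$ from any point of $G_0$ meets $\mathbb H$;
\item[(b)] if $x,x+t_2\in E'$, $y<-3$, $y+t_1>3$ and $y+t_1+t_3<-3$, then
\[
e^{t_3X}\circ e^{t_2Y}\circ e^{t_1X}(x,y,z)=\big(x+t_2,\ y+t_1+t_3,\ z+h(x)-h(x+t_2)\big),
\]
provided the three arcs start in $G_0$.
\end{itemize}
Then $\dim_H\cR_G(P)\geq\alpha$ for every conull Borel set $G\subset G_0$ and every $P\in G^*$. If $\alpha=d$, then $\cR_G(P)$ is conull.
\end{lemma}

\begin{proof}
By (a) and Lemma~\ref{lm_generic} we may assume that $P=(x_0,y_0,z_0)\in\mathbb H$. For $l=1,\ldots,N$, perform the following loop. Follow $Y$ to an abscissa $x_l\in E_l$, then $X$ to a height $y_l>3$, then $Y$ to an abscissa $x_l'<0$, then $X$ to a height $y'_l<-3$. After the last loop follow $Y$ and $X$ once more, to an arbitrary abscissa $x$ and height $y<-3$.

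These parameters are related to the times of the arcs by an invertible affine map. By Lemma~\ref{lm_generic} and (b), for almost every choice of them the point $(x,y,z_0+\sum_lh(x_l))$ belongs to $\cR_G(P)$. So a translate of the measure $\cL^2|_{\{y<-3\}}\otimes\nu$ is concentrated on $\cR_G(P)$. Lemma~\ref{lm_h}(iv) and the mass distribution principle give $\dim_H\cR_G(P)\geq\alpha$.

Let $\kappa=1$. Perform the series of $N$ loops $M$ times, and then $M$ more times with the ranges of $x_l$ and $x'_l$ interchanged. The total displacement in $z$ has a positive density on $(-M/8,M/8)^n$. As $M$ is arbitrary, $\cR_G(P)$ contains almost all of $\mathbb H$. By (a), a.e.\ $Q\in\R^d$ satisfies $e^{-mX}(Q)\in\mathbb H$ for all large integers $m$. By~\eqref{eq_compr} and the group law, for a.e.\ $Q$ such a point lies in $G\cap\cR_G(P)$ and is mapped to $Q$ by $e^{mX}$.
\end{proof}

\subsection{A slip produced by an almost Lipschitz flow}
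Fix $\psi\colon\R\to[-1,1]$ which vanishes outside $(0,1/10)$, is smooth on $(0,\infty)$, equals $1$ for small $x>0$, and has zero integral. Then
\[
\phi:=\mathbf 1_{(0,\infty)}-\psi
\]
is smooth, with $\phi=0$ on $(-\infty,0]$ and $\phi=1$ on $[1/10,\infty)$. In the next lemma $z$ is a scalar variable, and the field with Hamiltonian $K$ is $\nabla^\perp K:=(-\partial_zK,\partial_xK)$.

\begin{lemma}\label{lm_slip}
Let $Z:=\{0\}\times6\Z$. There is a bounded continuous planar field $b(t,x,z)$, $12$-periodic in $z$ and vanishing unless $0<t<1$ and $|x|<1$, with the following properties.
\begin{itemize}
\item[(i)] Outside $\R\times Z$ the field is smooth and divergence free, and for all $\varepsilon>0$
\[
|D_{t,x,z}b|\leq C_\varepsilon\big(1+|\log\mathrm{dist}((x,z),Z)|\big)^{1+\varepsilon}.
\]
\item[(ii)] For a.e.\ $(x,z)$, the trajectory leaving $(x,z)$ at time $0$ never meets $Z$, and it is at $(x,z+\psi(x))$ at time $1$.
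\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: fragmentation.} The function $H(x):=\int_0^x\psi$ is smooth on the closed half-plane $\{x\geq0\}$, and vanishes for $x=0$ and for $x\geq1/10$. Its flow there is $\tau_t(x,z)=(x,z+tH'(x))$. Take a smooth $12$-periodic function $\zeta(z)$ with values in $[0,1]$, equal to $1$ on $[-2,2]$ and to $0$ on $[4,8]$. Let $g^1_t$ be the flow of $\zeta H$ on the half-plane. Then $g^2_t:=(g_t^1)^{-1}\circ\tau_t$ is the flow of the Hamiltonian $((1-\zeta)H)\circ g_t^1$. For $t\in[0,1]$ the map $g_t^1$ changes $z$ by at most $1$, so this Hamiltonian vanishes for $z\in[-1,1]+12\Z$.

Thus $\tau_1=g_1^1\circ g_1^2$. Up to a translation by $6$ in $z$, each factor is the time-one map $g$ of a periodic Hamiltonian $K_t$ which is smooth on $\{x\geq0\}$, vanishes for $x=0$, and within $\{|z|\leq6\}$ is supported in $[0,1/10]\times[-5,5]$. Extend $g$ by the identity for $x<0$. It suffices to realize $g$ a.e.\ in the cell $(-1,1)\times(-6,6)$, by a field compactly supported in this cell and singular only at the origin. We then extend the two fields periodically, run them one after the other, and rescale time.

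From now on we set $K_t=0$ for $|z|\geq6$. The map $g$ preserves $W:=(0,1/8)\times[-5,5]$ and fixes all the other points with $x\neq0$.

\emph{Step 2: pinching.} For $R\in[0,1]$ put $\sigma:=R+(1-R)x$ and
\[
Q_R(x,z):=\big(Rx+(1-R)x^2/2,\ z/\sigma\big).
\]
These are area preserving diffeomorphisms of $\{x>0\}$, with $Q_1=\mathrm{id}$ and $Q_0(x,z)=(x^2/2,z/x)$. Moreover, $Q_R^{-1}(W)\subset\{0<x<1/2,\ |z|\leq5\sigma\}$. Differentiating the relation $Q_R(x,z)=\mathrm{const}$ with respect to $R$ gives
\[
x'=-\frac{x-x^2/2}{\sigma},\qquad z'=\frac z\sigma\big(1-x+(1-R)x'\big).
\]
This is the Hamiltonian system of $(z/\sigma)(x-x^2/2)$, with $R$ as the time.

We cut this Hamiltonian off. Take $\beta_1\in C_0^\infty(-6,6)$ with $\beta_1(s)=s$ on $[-5,5]$. Take $\beta_2\in C_0^\infty(-1,1)$ with $\beta_2(x)=x-x^2/2$ on $[-1/2,1/2]$. Take a smooth $\beta_3$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[0,\infty)$. Set
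\[
A_R(x,z):=\beta_1(z/\sigma)\,\beta_2(x)\,\beta_3(x/R)\quad\text{for }x>-R/2,
\]
and $A_R:=0$ elsewhere, the last factor being $1$ if $R=0$. This function is smooth in $(R,x,z)\in[0,1]\times\R^2$ except at $(0,0,0)$.

Write $\rho:=|(x,z)|$. On the support of $A$ one has $\max(R/2,|x|)\leq\sigma\leq1$ and $|z|\leq6\sigma$, hence $R+\rho\leq C\sigma$. Each differentiation of the first or third factor costs at most $C/\sigma$, since $\sigma\leq R$ where the third factor is not locally constant. As $|\beta_2|\leq C\sigma$, we obtain
\begin{equation}\label{eq_A}
|D_{R,x,z}A|\leq C,\qquad|D^2_{R,x,z}A|\leq\frac C{R+\rho}.
\end{equation}

Let $R(t)$, $t\in[0,1]$, be smooth and nonincreasing, equal to $1$ near $t=0$ and to $\exp(-e^{1/(1-t)})$ near $t=1$. It vanishes only at $t=1$, and to infinite order. Near that time $|\dot R|=R\,|\log R|\,(\log|\log R|)^2$. By~\eqref{eq_A}, the field $b:=\dot R\,\nabla^\perp A_R$ satisfies $|b|\leq C|\dot R|$, so it is continuous. Furthermore,
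\[
|D_{t,x,z}b|\leq C+C_\varepsilon\frac{R(1+|\log R|)^{1+\varepsilon}}{R+\rho}\leq C_\varepsilon(1+|\log\rho|)^{1+\varepsilon},
\]
as one sees by considering $R\geq\rho$ and $R<\rho$ separately.

For $t<1$ the flow of $b$ consists of area preserving diffeomorphisms fixing the origin. As $t\to1$ they converge uniformly to a continuous measure preserving map $\Pi$. In particular $\Pi^{-1}(0)$ is null. All the other trajectories stay in the region where $b$ is smooth, up to and including $t=1$, so $\Pi$ is injective outside $\Pi^{-1}(0)$. The cutoffs have no effect on $Q_R^{-1}(W)$, and therefore $\Pi=Q_0^{-1}$ on $W$.

\emph{Step 3: the move in the pinched position.} Let $\tilde K_t:=K_t\circ Q_0$ for $x>0$ and $\tilde K_t:=0$ for $x\leq0$. This function is supported in the triangle $\{0\leq x\leq1/2,\ |z|\leq5x\}$ and is smooth outside the origin. Since $K_t$ vanishes for $x=0$, we can write $\tilde K_t=x^2\hat K(t,x,z/x)$ with $\hat K$ smooth. Hence $\nabla^\perp\tilde K_t$ is Lipschitz in $(t,x,z)$ and vanishes at the origin. Its time-one map is $Q_0^{-1}\circ g\circ Q_0$ on $\Pi(W)$, and the identity elsewhere. We reparametrize time so that this field vanishes near both ends of its time interval.

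Now run the field of Step 2, then the field of Step 3, and then the time reversal of the field of Step 2. A point $P\in W$ goes successively to $\Pi(P)$, $\Pi(g(P))$ and $g(P)$. A point $P\notin W\cup\Pi^{-1}(0)$ goes to $\Pi(P)\notin\Pi(W)$, rests there, and returns to $P$. None of these trajectories meets the origin.
\end{proof}

\subsection{The fields of case (A)}
Take $h$ from Lemma~\ref{lm_h} with $\theta=1$, and $b=(b^1,b^2)$ from Lemma~\ref{lm_slip}. Split $h$ as
\[
h(x)=\tilde h(x)+\sum_i\ell_iv_i\,\psi\Big(\frac{x-c_i}{\ell_i}\Big),\qquad
\tilde h(x):=\sum_i\ell_iv_i\,\phi\Big(\frac{x-c_i}{\ell_i}\Big).
\]
The intervals $(c_i-\ell_i,c_i+\ell_i)\subset I_i$ are disjoint, so $\tilde h$ is Lipschitz. Choose $\eta\in C_0^\infty(0,1)$ with integral one, and a smooth $\chi$ with $\chi=0$ on $[0,2]$ and $\chi(y)=1$ for $|y|\geq3$. Define
\[
X:=\partial_y+\eta(y)\,\tilde h(x)\cdot\partial_z+\sum_iB_i,\qquad Y:=\chi(y)\,\partial_x,
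\]
where $B_i:=\ell_i(b^1\partial_x+b^2\,v_i\cdot\partial_z)$, with $b$ evaluated at
\[
\big(y-1,\ (x-c_i)/\ell_i,\ z\cdot v_i/\ell_i\big).
\]

\emph{Regularity.} Each $B_i$ is continuous, and is smooth with locally integrable gradient outside a locally finite union of affine subspaces of codimension two. It is therefore a Sobolev field, and it is divergence free. The $B_i$ vanish outside the disjoint slabs $\{|x-c_i|<\ell_i\}$, and satisfy $|B_i|\leq C\ell_i$ and $|DB_i|\leq C|Db|$ at the corresponding point. Given $\gamma<1$, use Lemma~\ref{lm_slip}(i) with $(1+\varepsilon)\gamma<1$. By periodicity, the integral of $\exp(C|DB_i|^\gamma)$ over the part of the $i$-th slab inside a fixed ball is $O(\ell_i)$. Since $\sum_i\ell_i<\infty$, the series converges uniformly and in $W^{1,1}_{loc}$, and $\exp(|DX|^\gamma)\in L^1_{loc}$.

\emph{Brackets.} We have $X=\partial_y$ for $y\notin(0,2)$. Hence $[X,f(y)\partial_x]=f'(y)\partial_x$ for every smooth $f$ vanishing on $[0,2]$. Two fields of the form $f(y)\partial_x$ commute. So all iterated brackets have this form.

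\emph{Flows.} Let $(x,z)$ belong to a suitable conull Borel set $\Omega\subset\R^{1+n}$. Then Lemma~\ref{lm_slip}(ii) provides a trajectory of $X$ through $(x,0,z)$ that avoids the singularities of the $B_i$. Denote by $\Phi_y(x,z)$ its $(x,z)$-component at height $y$. By construction,
\[
\Phi_1(x,z)=(x,z+\tilde h(x)),\qquad\Phi_2(x,z)=(x,z+h(x)).
\]
The maps $\Phi_y$ are injective and measure preserving. Their images are conull, because the flow of $b$ acts on $(-1,1)\times\R/12\Z$, which has finite measure. The union $G_0$ of these trajectories is thus conull, and the motion along them preserves $\cL^d$. By uniqueness, this motion is the regular Lagrangian flow of $X$.

Let $\Psi$ be the identity for $y\notin(0,2)$, and let it act by $\Phi_y$ on $(x,z)\in\Omega$ for $y\in(0,2)$. This map is injective. It is countably Lipschitz, since $\tilde h$ is Lipschitz and the flow of $b$ is smooth on the open set of points whose trajectories avoid $Z$. In the coordinates given by $\Psi^{-1}$, arcs starting in $G_0$ look as follows.
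\begin{itemize}
\item An arc of $Y$ adds $t\chi(y)$ to $x$ and changes nothing else.
\item An arc of $X$ adds $t$ to $y$ and keeps $x$ fixed. It adds $h(x)$ to $z$ if it crosses the level $y=2$ upwards, subtracts $h(x)$ if it crosses downwards, and otherwise keeps $z$ fixed.
\end{itemize}
Consequently $\cR_{G_0}(P)$ lies in the image under $\Psi$ of a subset of $\R^2\times(z_0+\Gamma)$, for some $z_0$. By Lemma~\ref{lm_h}(iii) its dimension is at most $\alpha$. The same description gives hypotheses (a) and (b) of Lemma~\ref{lm_lower}, which supplies the lower bound and the claim for $\alpha=d$.

\emph{Rank.} Let $P\in G_0^*$ and write $\Psi^{-1}(F_w(t,P))=(x(t),y(t),z(t))$. Outside a null set of $t$, the functions $x(t)$ and $y(t)$ agree with smooth functions. Moreover, on each of finitely many polyhedra, $z(t)$ is a constant plus a finite sum of terms $\pm h(x_l(t))$ with $x_l$ smooth. By Lemma~\ref{lm_h}(ii), each component of such a term is countably Lipschitz with values in a null set. Its approximate differential therefore vanishes a.e. So $\Psi^{-1}\circ F_w(\cdot,P)$ has rank at most two a.e. Composition with a Lipschitz map can only enlarge the kernel of the approximate differential, so the same holds for $F_w(\cdot,P)$. This proves the theorem in case (A). \qed

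\subsection{The fields of case (B)}
Here each jump of $h$ is produced by the holonomy around a defect of codimension two. Defects of this codimension also underlie the example in~\cite{BT}, which goes back to Nelson. Take $h$ from Lemma~\ref{lm_h} with $\theta:=2/p-1$. Write $\xi=(x,y)$ and $\xi_i:=(c_i,0)$. Let $\Delta_i$ be the open disc of radius $\ell_i/2$ about $\xi_i$, and let $V_i:=\{|x-c_i|\leq y\}$. Since $|c_i-c_j|\geq\ell_j$, the cone $V_i$ misses $\Delta_j$ for $j\neq i$.

\emph{The fields in the plane.} Let $f$ be smooth with $f'>0$ on $(0,\infty)$, $f(\rho)=\rho^3$ near $0$ and $f(\rho)=\rho$ for $\rho\geq1/3$. Define a homeomorphism $\Lambda=(\Lambda^1,\Lambda^2)$ of $\R^2$ by
\[
\Lambda(\xi):=\xi_i+\ell_i\,f\Big(\frac{|\xi-\xi_i|}{\ell_i}\Big)\frac{\xi-\xi_i}{|\xi-\xi_i|}\quad\text{in }\Delta_i,
\]
and $\Lambda(\xi):=\xi$ elsewhere. In the discs set
\[
X_0:=(-\partial_y\Lambda^1,\partial_x\Lambda^1),\qquad Y_0:=(\partial_y\Lambda^2,-\partial_x\Lambda^2),
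\]
and elsewhere set $X_0:=\partial_y$, $Y_0:=\partial_x$. The perturbations in the discs are rescaled copies of fixed smooth, compactly supported, divergence free fields. Their gradients have $L^p$ norms $C\ell_i^\theta$, so $X_0,Y_0\in W^{1,p}_{loc}$.

With $J:=\det D\Lambda$, one has $D\Lambda\,X_0=J\partial_y$ and $D\Lambda\,Y_0=J\partial_x$. Hence in $\Delta_i\setminus\{\xi_i\}$
\[
[X_0,Y_0]=a_1X_0+a_2Y_0,\qquad a_1:=-Y_0\cdot\nabla\log J,\quad a_2:=X_0\cdot\nabla\log J.
\]
Near $\xi_i$, with $\rho=|\xi-\xi_i|/\ell_i$, we have $J=3\rho^4$ and $|X_0|+|Y_0|\leq C\rho^2$. Thus $|a_1|+|a_2|\leq C/\ell_i$ in $\Delta_i$. Setting $a_1=a_2=0$ outside the discs, we get the same identity a.e.\ in $\R^2$, with $a_1,a_2\in L^p(\R^2)$.

\emph{The lift.} Let $\omega:=d(\phi(x/y))$ for $y>0$ and $\omega:=0$ for $y\leq0$. This is a smooth closed form on $\R^2\setminus\{0\}$, with coefficients homogeneous of degree $-1$. Its translate $\omega_i$ by $\xi_i$ is supported in $V_i$. Define
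\[
X:=X_0-\sum_i\ell_i\,\omega_i(X_0)\,v_i\cdot\partial_z,\qquad
Y:=Y_0-\sum_i\ell_i\,\omega_i(Y_0)\,v_i\cdot\partial_z .
\]
Since $V_i$ misses the other discs, $\ell_i\omega_i(X_0)=u((\xi-\xi_i)/\ell_i)$ for one fixed Lipschitz function $u$, which satisfies
\[
|u(\xi)|\leq C(1+|\xi|)^{-1},\qquad|Du(\xi)|\leq C(1+|\xi|)^{-2}.
\]
The same holds for $Y_0$. As $1<p<2$, the $i$-th terms of the series have norm $O(\ell_i^\theta)$ in $W^{1,p}$ of any fixed ball, and so $X,Y\in W^{1,p}_{loc}$. At a point with $y>0$ the series are bounded by
\[
\frac Cy\sum_{|c_i-x|\leq y}\min(\ell_i,y)\leq C,
\]
because the intervals of radius $\min(\ell_i,y)$ about these $c_i$ are disjoint and lie in $[x-2y,x+2y]$.

Nothing depends on $z$, so $X$ and $Y$ are divergence free. They are independent unless $\xi$ is one of the $\xi_i$. Since $\omega_i$ is closed,
\[
X_0\cdot\nabla(\omega_i(Y_0))-Y_0\cdot\nabla(\omega_i(X_0))=\omega_i([X_0,Y_0])\quad\text{a.e.}
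\]
Summing over $i$ gives $[X,Y]=a_1X+a_2Y$.

\emph{Flows.} Let $G_0:=\{y\neq0,\ \Lambda^1(\xi)\neq c_i\text{ for all }i\}$. The field $Y_0$ is smooth for $y\neq0$ and preserves $\Lambda^2$, which has the sign of $y$. So its trajectories from $\{y\neq0\}$ never reach $\{y=0\}$. The field $X_0$ is smooth in each strip $I_i\times\R$, preserves these strips, and equals $\partial_y$ outside the discs. Along its trajectories $\Lambda^1$ is constant. If this constant is none of the $c_i$, then $\Lambda^2$ increases at a rate bounded below. Such a trajectory crosses $\{y=0\}$ exactly once, at a point different from all $\xi_i$.

Both planar flows preserve area. Their lifts act by translations in $z$, so they preserve $\cL^d$ and are the regular Lagrangian flows of $X$ and $Y$. Put
\[
U(\xi):=\sum_i\ell_iv_i\,\phi\Big(\frac{x-c_i}y\Big)\quad\text{for }y>0,\qquad U(\xi):=0\quad\text{for }y\leq0 .
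\]
For $y\neq0$ the function $z+U(\xi)$ is smooth and constant along both flows. By~\eqref{eq_h} and dominated convergence, $U(\xi)\to h(x)$ as $\xi\to(x,0)$ from above, whenever $x$ is none of the $c_i$. So along arcs starting in $G_0$, the quantity $z+U$ changes only when an arc of $X$ crosses $\{y=0\}$. It then gains $h(x)$ if the crossing is upwards, and loses $h(x)$ if it is downwards.

Hence $\cR_{G_0}(P)$ lies in the image of some $\R^2\times(z_0+\Gamma)$ under the countably Lipschitz map $(\xi,z)\mapsto(\xi,z-U(\xi))$. Its dimension is therefore at most $\alpha$. The discs miss $E'\times\R$ and $\{|y|\geq3\}$, so hypotheses (a) and (b) of Lemma~\ref{lm_lower} hold. That lemma completes the proof. \qed

\section{Proof of Theorem~\ref{th_gap}}

\subsection{Tame curves}
Since $p>1$, the pointwise maximal function inequality (see~\cite{CDL}) provides a Borel function $g\colon\R^d\to[0,\infty]$ in $L^p_{loc}$ such that
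\[
|X_j(a)-X_j(a')|\leq|a-a'|\,(g(a)+g(a'))\qquad\text{for all $j$, whenever }|a-a'|\leq1.
\]
Here $g=\infty$ on the exceptional null set. Call a curve $\xi$ \emph{tame} if $g\circ\xi\in L^1_{loc}$. For two tame integral curves of $X_j$ that stay within distance one of each other, Gronwall's lemma gives, for $s\geq0$,
\begin{equation}\label{eq_gron}
|(\xi_1-\xi_2)(s)-(\xi_1-\xi_2)(0)|\leq\Big(e^{\int_0^s(g\circ\xi_1+g\circ\xi_2)}-1\Big)|(\xi_1-\xi_2)(0)|.
\end{equation}
The same holds backwards in time. In particular, tame integral curves are determined by their initial points.

We choose the representatives of the fields as in Fuglede's lemma. Take mollifications $X_i^{(m)}$ such that $\sum_m\|X_i^{(m+1)}-X_i^{(m)}\|_{W^{1,1}(B)}<\infty$ for every ball $B$, and let $X_i$ be their pointwise limit wherever it exists. By~\eqref{eq_compr} and Fubini's theorem, for a.e.\ $x$ each curve $\xi(t)=e^{tX_j}(x)$ is tame and satisfies
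\[
\sum_m\big\|(X_i^{(m+1)}-X_i^{(m)})\circ\xi\big\|_{W^{1,1}(-T,T)}<\infty\qquad\text{for all }T\text{ and }i.
\]
So there is a conull Borel set $G_0\subset\{g<\infty\}$ from whose points all the flows are tame integral curves along which every $X_i$ is continuous. These curves are of class $C^1$. Fix a conull Borel set $G\subset G_0$.

\begin{lemma}\label{lm_area}
Let $x\in G^*$ and $\xi(t):=e^{tX_i}(x)$. If $X_i$ and $X_j$ are linearly independent at some point $\xi(t_0)$, then $\cH^2(\cR_G(x))>0$.
\end{lemma}

\begin{proof}
Let $u:=X_i(\xi(t_0))$, $v:=X_j(\xi(t_0))$ and $\varepsilon>0$. Choose a short interval $I\ni t_0$ on which $|X_i\circ\xi-u|<\varepsilon$ and $|X_j\circ\xi-v|<\varepsilon$. Put $F(s,t):=e^{sX_j}(\xi(t))$. For a.e.\ $t\in I$ we have $\xi(t)\in G$, and then, for some $\delta>0$,
\[
\int_0^\delta g(F(s,t))\,ds<\varepsilon,\qquad|X_j(F(s,t))-v|<\varepsilon\quad\text{for }0\leq s\leq\delta .
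\]
One and the same small $\delta$ works for all $t$ in a set $T\subset I$ of positive measure. These inequalities and~\eqref{eq_gron} give, on $[0,\delta]\times T$,
\[
|F(s,t)-F(s',t')-(t-t')u-(s-s')v|\leq C\varepsilon(|t-t'|+|s-s'|),
\]
with $C$ independent of $\varepsilon\leq1$. For small $\varepsilon$ the map $F$ is thus bi-Lipschitz on $[0,\delta]\times T$. Its image lies in $\cR_G(x)$.
\end{proof}

\subsection{Conclusion of the proof}
Let $x\in G^*$ and $\cH^2(\cR_G(x))=0$. Call a \emph{leaf} any nonconstant trajectory $\xi(t)=e^{tX_i}(x')$ with $x'\in G^*\cap\cR_G(x)$, considered up to shifts of time. By Lemma~\ref{lm_area}, $X_i$ and $X_j$ are linearly dependent at every point of such a leaf, for every $j$.

We claim that the nonconstant trajectories of $X_j$ issuing from points $\xi(t)\in G$ are leaves, and that there are only countably many of them. At such a point neither $X_i$ nor $X_j$ vanishes. Indeed, $g$ is finite there, so otherwise the constant curve would be a second tame integral curve. Hence $t$ belongs to one of the countably many components $I$ of the open set $\{X_i\circ\xi\neq0,\ X_j\circ\xi\neq0\}$.

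On $I$, the function $X_j\circ\xi$ is a continuous nonvanishing multiple of $X_i\circ\xi$. After a $C^1$ change of time, $\xi|_I$ is therefore a tame integral curve of $X_j$. By uniqueness, all the points $\xi(t)\in G$ with $t\in I$ have the same $X_j$-trajectory, up to a shift of time. By Lemma~\ref{lm_generic} some of these points lie in $G^*\cap\cR_G(x)$, so this trajectory is a leaf. The claim follows.

By induction on the number of arcs, $\cR_G(x)$ is either $\{x\}$ or a countable union of leaves. \qed

\section{Proof of Theorem~\ref{th_orbit}}

\subsection{Basic idea of the proof}
An endpoint map of maximal rank $r$ gives an $r$-dimensional piece of the orbit. When this piece is moved by one of the flows, it sweeps no $(r+1)$-dimensional volume. For topological reasons, part of it must then slide along itself. Countably many images of this part cover the orbit.

We use the following facts from~\cite{MaMi}. A continuous map in $W^{1,q}_{loc}(\R^m;\R^d)$ with $q>m$ is differentiable a.e., sends null sets to $\cH^m$-null sets, and satisfies the area formula. In particular its image is countably $\cH^m$-rectifiable. The image of a measurable set is $\cH^m$-null exactly when the differential has rank less than $m$ a.e.\ on that set.

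\subsection{Good parametrizations}
By Lemma~\ref{lm_sob}, the flows are continuous groups of homeomorphisms, and for a.e.\ $x$ all the $F_w(\cdot,x)$ belong to $W^{1,q}_{loc}$ for every $q<\infty$. Fix such an $x$, and write $r:=r(x)$ and $O:=\cR_{\R^d}(x)$. If $r=0$, then $O=\{x\}$ and there is nothing to prove. Assume $r\geq1$.

Call a continuous map $f\colon\R^r\to O$ \emph{good} if, for every word $w'$, the map $(\tau,s)\mapsto F_{w'}(\tau,f(s))$ belongs to $W^{1,q}_{loc}$ for all $q<\infty$ and has rank at most $r$ a.e. Almost every coordinate slice of a Sobolev map is Sobolev, and its differential is the restriction of the full one. Therefore
\begin{equation}\label{eq_good}
\text{if $f$ is good, then $e^{tX_j}\circ f$ is good for every $j$ and a.e.\ $t$.}
\end{equation}

Choose a word $w$ and split its time variables as $t=(s,\sigma)$, with $s\in\R^r$, so that $D_sF_w(\cdot,x)$ has rank $r$ on a set of positive measure. By slicing and the maximality of $r$, the map $f:=F_w((\cdot,\sigma),x)$ is good for a.e.\ $\sigma$. If $x\in G^*$, then for a.e.\ $\sigma$ we also have $f(s)\in\cR_G(x)$ for a.e.\ $s$. Fix such a $\sigma$ for which, in addition, $Df$ has rank $r$ on a set of positive measure. The area formula now gives (ii).

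\subsection{Covering the orbit}
Let $f$ be differentiable at $s_0$ with rank $r$, and let $\pi\colon\R^d\to\R^r$ be linear with $\pi\,Df(s_0)=\mathrm{Id}$. For a small ball $U:=B_\rho(s_0)$ we have
\[
|\pi f(s)-\pi f(s_0)-(s-s_0)|\leq\rho/2\qquad\text{on }\partial U .
\]
Put $K:=f(\bar U)$ and $B:=f(\partial U)$. Compose $\pi$ with the map that collapses the complement of $B_{\rho/2}(\pi f(s_0))$ to a point. This gives a map $(K,B)\to(S^r,*)$ whose composition with $f$ has degree $\pm1$. Hence the \v Cech cohomology group $\check H^r(K,B)$ is nonzero. Let $A\subset K$ be the set given by Lemma~\ref{lm_membrane}.

Starting from the identity and applying~\eqref{eq_good} repeatedly, we obtain a countable family $\mathcal G$ of compositions of the flows with two properties. First, $g\circ f$ is good for each $g\in\mathcal G$. Second, for each $g\in\mathcal G$ and each $j$, the set of $t$ with $e^{tX_j}\circ g\in\mathcal G$ is dense in $\R$. We show that the nonempty set
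\[
O':=\bigcup_{g\in\mathcal G}g(A)\subset O
\]
is invariant under all the flows.

Let $a\in g(A)$ and $t\in\R$. Since $g\circ f$ is good, the area formula shows that $\bigcup_{|\tau|\leq1}e^{\tau X_j}(g(K))$ is $\cH^{r+1}$-null. (For $r=d$ this is trivial.) By Lemma~\ref{lm_membrane}, $e^{\tau X_j}(a)\in g(A)$ for all small $|\tau|$. Choose such a $\tau$ with $g':=e^{(t-\tau)X_j}\circ g\in\mathcal G$. Then $e^{tX_j}(a)\in g'(A)\subset O'$.

Since $O$ is a single orbit, $O=O'$. So $O$ is covered by the countably many sets $g(f(\R^r))$, $g\in\mathcal G$, each of which is countably $\cH^r$-rectifiable. This proves (i). \qed

\appendix
\section{Auxiliary lemmata}

The first lemma is a version, for endpoint maps, of the known Sobolev regularity of flows with exponentially integrable gradient~\cite{BN,ANS}.

\begin{lemma}\label{lm_sob}
Under~\eqref{eq_stand} and~\eqref{eq_exp}, the flows are represented by continuous groups of homeomorphisms. For a.e.\ $x$ one has $F_w(\cdot,x)\in W^{1,q}_{loc}$ for every word $w$ and every $q<\infty$.
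\end{lemma}

\begin{proof}
Locally $\|DX_j\|_{L^q}\leq Cq$. Morrey's inequality with $q$ of the order of $|\log|a-a'||$ shows that $X_j$ is locally log-Lipschitz. So its integral curves are unique and form a continuous flow. It also follows that the endpoint maps $F_w^\varepsilon$ of the mollified fields $X_j^\varepsilon$ converge to $F_w$ locally uniformly.

Let $w=(j_1,\ldots,j_m)$, $|x|\leq T$ and $t\in[-T,T]^m$. Let $x_0,\ldots,x_m$ be the corners of the corresponding broken trajectory of the mollified fields. All the curves below stay in a fixed ball. The inequalities of Gronwall and Jensen give
\begin{align*}
|D_tF_w^\varepsilon(t,x)|^q&\leq C\exp\Big(q\sum_{l=1}^m\int_{-T}^T|DX_{j_l}^\varepsilon|\big(e^{\tau X_{j_l}^\varepsilon}(x_{l-1})\big)\,d\tau\Big)\\
&\leq C\sum_{l=1}^m\int_{-T}^T\exp\Big(2Tmq\,|DX_{j_l}^\varepsilon|\big(e^{\tau X_{j_l}^\varepsilon}(x_{l-1})\big)\Big)\,d\tau .
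\end{align*}
The mollified flows satisfy~\eqref{eq_compr} uniformly in $\varepsilon$. By~\eqref{eq_exp} and Jensen's inequality for the mollifier, the integral of the right-hand side in $(t,x)$ is bounded independently of $\varepsilon$. By Fatou's lemma, for a.e.\ $x$ a subsequence of $F_w^\varepsilon(\cdot,x)$ is bounded in $W^{1,q}((-T,T)^m)$. Its limit $F_w(\cdot,x)$ then belongs to this space. It remains to let $w$ run over all words, and $T$ and $q$ over the integers greater than one.
\end{proof}

In the last lemma, $\check H$ denotes \v Cech cohomology of compact pairs with integer coefficients. We use its continuity and strong excision properties~\cite{ES}. We also use that a compact set $M$ with $\cH^{r+1}(M)=0$ has covering dimension at most $r$ \cite[Chapter~VII]{HW}, so that $\check H^{r+1}(M,N)=0$ for every closed $N\subset M$.

\begin{lemma}\label{lm_membrane}
Let $B\subset K\subset\R^d$ be compact sets with $\check H^r(K,B)\neq0$. There is a nonempty set $A\subset K$ with the following property. Let $g$ be a homeomorphism of $\R^d$ and let $\varphi_t$ be a continuous flow such that $\bigcup_{|t|\leq1}\varphi_t(g(K))$ is $\cH^{r+1}$-null. Then every $a\in g(A)$ satisfies $\varphi_t(a)\in g(A)$ for all sufficiently small $|t|$.
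\end{lemma}

\begin{proof}
Fix a nonzero class in $\check H^r(K,B)$. By continuity and Zorn's lemma, there is a minimal closed set $M$ with $B\subset M\subset K$ on which this class has a nonzero restriction $c\in\check H^r(M,B)$. Let $A:=M\setminus B$, which is nonempty. The construction is carried along by homeomorphisms, so we may assume $g=\mathrm{id}$.

Let $a\in A$. Choose $\delta\in(0,1]$ such that $a\notin B':=\bigcup_{|\tau|\leq\delta}\varphi_\tau(B)$, and put $M':=\bigcup_{|\tau|\leq\delta}\varphi_\tau(M)$. It suffices to show that $a\in\varphi_t(M)$ for $|t|\leq\delta$, since then $\varphi_{-t}(a)\in M\setminus B$. Suppose this fails for some $t$, and take an open ball $V\ni a$ disjoint from $B'\cup\varphi_t(M)$.

By minimality, $c$ vanishes on $(M\setminus V,B)$, so it comes from $\check H^r(M,M\setminus V)$. By excision this group equals $\check H^r(N,M'\setminus V)$, where $N:=M\cup(M'\setminus V)$. Since $\check H^{r+1}(M',N)=0$, the exact sequence of the triple $(M',N,M'\setminus V)$ shows that $c$ is the restriction of a class $c'\in\check H^r(M',M'\setminus V)$.

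The maps $\varphi_\tau\colon(M,B)\to(M',M'\setminus V)$, $|\tau|\leq\delta$, are homotopic as maps of pairs. Therefore $c=\varphi_0^*c'=\varphi_t^*c'$. But $\varphi_t^*=0$, because $\varphi_t(M)\subset M'\setminus V$. This contradicts $c\neq0$.
\end{proof}

\end{document}
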